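# Penalized Composite Quasi-Likelihood with Non-Smooth Losses: the Strong Oracle Property at Nearly Linear Sparsity, Uniformly in the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradic, Fan and Wang (2011) showed that a weighted $L_1$-penalized composite quasi-likelihood estimator equals the oracle estimator with high probability. Their theorem fixes the weights of the losses and involves the derivative of the score. For correlated predictors it needs a penalty level above $\sqrt{s/n}$, where $s$ is the sparsity. We prove the strong oracle property at the level $\sqrt{\log(np)/n}$ for losses with kinks, without smoothing them, on any deterministic design of small leverage. It holds simultaneously for all admissible weights, so these may be learned from the same data. For bounded scores and balanced designs, $s\log(np)$ may be a constant fraction of $n$. We also prove asymptotic normality when $s\log n=o(n)$, and show that repeated reweighting finds the oracle for signals of order $\sqrt{\log(np)/n}$. The composite loss must give positive weight to a locally quadratic component. The errors are symmetric or are symmetrized by differencing.

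## 1 Introduction

A variable selection method for high-dimensional data should detect weak signals among many correlated predictors, and it should remain accurate when the errors are far from normal. Consider the linear model
$$\mathbf Y=\mathbf X\beta^*+\varepsilon, \tag{1}$$
where $\mathbf X$ is a deterministic $n\times p$ matrix with rows $X_i^T$ and columns $X_j^*$, and the errors are i.i.d. The support $\mathcal M_*$ of $\beta^*$ has size $s\ge1$. We write $\mathbf X=[\mathbf S,\mathbf Q]$, where $\mathbf S$ holds the columns in $\mathcal M_*$.

To adapt to the error law, Bradic, Fan and Wang (2011), henceforth BFW, combine convex losses into $\rho_w=\sum_{k=1}^Kw_k\rho_k$. Their estimator $\hat\beta_w$ minimizes
$$L_n(\beta)=\sum_{i=1}^n\rho_w(Y_i-X_i^T\beta)+n\lambda\sum_{j=1}^pd_j|\beta_j|. \tag{2}$$
The biased oracle estimator $\hat\beta^o$ minimizes $L_n$ over vectors supported on $\mathcal M_*$. Their main result, Theorem 3.1, is the strong oracle property $P(\hat\beta_w=\hat\beta^o)\to1$. It has three limitations.

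1. With $s=O(n^{\alpha_0})$, it requires $\lambda\gg n^{-1/2+(\alpha_0-2\alpha_1)_+/2}$, where $n^{-\alpha_1}$ bounds a weighted correlation between $\mathbf Q$ and $\mathbf S$. One non-vanishing correlation already forces $\lambda\gg\sqrt{s/n}$.
2. Its Condition 5 and its proof evaluate the derivative of the score at the residuals. The scores of the two leading examples, composite $L_1$-$L_2$ and composite quantile regression, have jumps.
3. The vector $w$ is fixed in the theorem, whereas the method estimates it.

Later work on non-smooth losses includes Fan, Fan and Barut (2014), Fan, Xue and Zou (2014) and Gu and Zou (2020). The last two obtain the strong oracle property of quantile and composite quantile regression for signals of order $\sqrt{s\log p/n}$. Tan, Wang and Zhou (2022) and Moon and Zhou (2022) reach $\sqrt{\log p/n}$ by smoothing the loss. They assume a sub-Gaussian random design, a bound of irrepresentable type, and $n\gtrsim s^{8/3}$ up to logarithms. Loh (2017) and Pan, Sun and Zhou (2021) treat differentiable losses under random designs.

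For normality of the oracle, Portnoy (1985) and Mammen (1989) handle smooth scores up to about $s=n^{2/3}$. He and Shao (2000) handle discontinuous scores up to about $n^{1/3}$. Lei, Bickel and El Karoui (2018) allow $s$ proportional to $n$ for smooth, strongly convex losses under further design conditions. Huber (1981, Chapter 7) suggested that small leverage might be enough under symmetry.

We remove all three limitations for composite losses with a locally quadratic component. Apart from normalization of the columns, the design enters the probability bound only through a leverage parameter. Our hypotheses and those of BFW are not nested, since we need an error density and symmetry. Theorem 3.4 removes the symmetry assumption by differencing. The pure quantile loss is not covered.

The main tool is a dimension-free concentration inequality for a non-smooth $M$-estimator. We extract a small Gaussian component from the errors themselves, using a splitting device in the style of Nummelin (1978). This component absorbs the effect of changing one observation. The argument also uses the leave-one-out viewpoint of El Karoui et al. (2013) and the entropy method. One change of variables resembles that used for objective perturbation by Chaudhuri, Monteleoni and Sarwate (2011).

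Section 2 describes the procedure and Section 3 its properties. Section 4 gives examples and Section 5 discusses what remains open. Conditions and proofs are in Appendices A, B and C.

## 2 Iterated adaptive composite quasi-likelihood

Let $\rho_1$ be a locally quadratic loss, such as $t^2/2$ or Huber's loss. Fix $w_*\in(0,1]$ and put
$$\mathcal W=\Big\{w\ge0:\ \sum_kw_k=1,\ w_1\ge w_*\Big\}.$$
Let $\gamma_\lambda(x)=\min\{\lambda,(A\lambda-x)_+/(A-1)\}$ be the derivative of the SCAD penalty (Fan and Li, 2001). Start from $\hat\beta^{(0)}=0$. At step $m$, choose $w^{(m)}\in\mathcal W$ and solve the convex problem
$$\hat\beta^{(m)}\in\arg\min_\beta\ \sum_{i=1}^n\rho_{w^{(m)}}(Y_i-X_i^T\beta)+n\sum_{j=1}^p\gamma_\lambda(|\hat\beta_j^{(m-1)}|)\,|\beta_j|. \tag{3}$$
This repeats the second step of BFW, which is a local linear approximation in the sense of Zou and Li (2008).

**Remark 1.** The rule for choosing $w^{(m)}$ is unrestricted. For instance, it may minimize an estimate of the asymptotic variance computed from the current residuals.

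## 3 Sampling properties and their consequences

### 3.1 Strong oracle property and asymptotic normality

Let $\psi_k$ be the average of the left and right derivatives of $\rho_k$. Put $\psi_w=\sum_kw_k\psi_k$ and $\bar\psi=1+\max_k|\psi_k|$. With $S_i^T$ the $i$-th row of $\mathbf S$, define
$$h=\max\Big\{\max_iS_i^T(\mathbf S^T\mathbf S)^{-1}S_i,\ \max_{i,j}\frac{Q_{ij}^2}{n}\Big\},\qquad \Delta=\frac{n\lambda\|d_{\mathcal M_*}\|_2}{\lambda_{\min}^{1/2}(\mathbf S^T\mathbf S)}.$$
The number $\Delta$ measures the penalty on the true support. If $\mathbf X$ has bounded entries and $\lambda_{\min}(\mathbf S^T\mathbf S)\gtrsim n$, then $h\asymp s/n$. We call such a design balanced.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $w_*$ and on the constants in the conditions in force.

**Theorem 3.1.** *Assume Conditions 1–3. For $\lambda>0$ and $M\ge1$, put*
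$$P_n=Cp\,n^{4K}\exp\Big\{-c\min\Big(n\lambda^2,\frac1{M^2h}\Big)\Big\}+nP\{\bar\psi(\varepsilon_1)>M\}. \tag{4}$$
*With probability at least $1-P_n$, the following holds simultaneously for all $w\in\mathcal W$ and all $d\ge0$ that satisfy*
$$\min_{j\notin\mathcal M_*}d_j\ge1,\qquad \Delta\le c\min(\sqrt n\lambda,\,h^{-1/2}). \tag{5}$$
*The estimators $\hat\beta_w$ and $\hat\beta^o$ exist, are unique, and are equal.*

**Remark 2.** For bounded scores, $M$ is a constant and the last term of (4) vanishes. Then $P_n\to0$ whenever
$$\lambda\ge C\sqrt{\frac{\log p+K\log n}{n}},\qquad h(\log p+K\log n)\le c .$$
Under the Cramér condition used by BFW, $M=C\log n$ suffices. This puts a factor $\log^2n$ in the second requirement and leaves the first unchanged. For balanced designs and fixed $K$, the theorem therefore covers $s=O(n^{\alpha_0})$ and $\log p=O(n^\delta)$ whenever $\alpha_0+\delta<1$. No bound on the correlation between $\mathbf Q$ and $\mathbf S$ is assumed.

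The oracle keeps its classical variance over this range of sparsity. Let $f$ be the error density, and put
$$a_w=\int f\,d\psi_w,\qquad \sigma_w^2=E\psi_w^2(\varepsilon_1)/a_w^2 .$$
A subscript 1 on a coefficient vector denotes its restriction to $\mathcal M_*$.

**Theorem 3.2.** *Assume Conditions 1–3, with the losses, $w\in\mathcal W$ and $f$ fixed. Suppose that $\rho_w$ is piecewise polynomial of degree at most two with finitely many knots, and that $f$ is continuous and positive at the knots. Suppose also that $\Delta\to0$ and that, for some $M=M_n\ge1$,*
$$M^2h\log n\to0,\qquad nP\{\bar\psi(\varepsilon_1)>M\}\to0 .$$
*Then, for any sequence of unit vectors $b\in\mathbb R^s$,*
$$b^T(\mathbf S^T\mathbf S)^{1/2}(\hat\beta_1^o-\beta_1^*)=\frac1{a_w}\sum_{i=1}^nb^T(\mathbf S^T\mathbf S)^{-1/2}S_i\,\psi_w(\varepsilon_i)+o_P(1)\ \xrightarrow{\mathcal D}\ N(0,\sigma_w^2). \tag{6}$$

When (5) holds and $P_n\to0$, the conclusion transfers to $\hat\beta_w$. It also applies to estimated weights that take values in a fixed finite subset of $\mathcal W$ and converge in probability to $w$.

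### 3.2 Data-driven penalty weights

A restricted eigenvalue condition allows procedure (3) to find suitable penalty weights by itself. Let $\tilde\beta_w$ be the oracle estimator with no penalty on $\mathcal M_*$.

**Theorem 3.3.** *Assume Conditions 1–4, and suppose that*
$$A\ge C,\qquad C\sqrt{\frac{\log p+K\log n}n}\le\lambda\le\frac c{\sqrt s},\qquad \min_{j\in\mathcal M_*}|\beta_j^*|\ge2A\lambda .$$
*With probability at least $1-P_n$, for every choice of weights in (3),*
$$\hat\beta^{(m)}=\tilde\beta_{w^{(m)}}\quad\text{and}\quad\operatorname{sgn}\hat\beta^{(m)}=\operatorname{sgn}\beta^*\qquad\text{for all } m\ge\log_2s+2 .$$

For bounded scores, a balanced design, fixed $K$ and $p\ge n$, the requirements are $n\gtrsim s\log p$ and signals of order $\sqrt{\log p/n}$. These are the familiar orders for least squares with normal errors.

### 3.3 Asymmetric errors

Under asymmetry, $M$-estimators have a bias that grows with the dimension (Huber, 1973; Mammen, 1989). Differencing avoids it. Let $n$ be even, and let $\nu$ be a uniform random permutation of $\{1,\dots,n/2\}$, independent of the errors. Replace the data by
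$$\tfrac12\big(Y_i-Y_{n/2+\nu(i)},\ X_i-X_{n/2+\nu(i)}\big),\qquad i\le n/2. \tag{7}$$

**Theorem 3.4.** *Let the errors have any bounded density. Assume Condition 3 and that each column of $\mathbf S$ sums to zero. Use the losses of Section 4.2. Then the conclusion of Theorem 3.1 holds for the sample (7), with*
$$P_n=Cp\,n^{4K}\exp\{-c\min(n\lambda^2,1/h)\}.$$
*Here $h$ refers to the original design, $\Delta$ refers to the differenced sample, and the constants depend on $w_*$, the density and the losses.*

## 4 Examples

### 4.1 Composite $L_1$-$L_2$ regression

Take $\rho_w(t)=w_1t^2/2+w_2|t|$. Conditions 1 and 2 hold if $f$ is symmetric with finite variance, $(1+x^2)f(x)$ is bounded, and $f$ is bounded away from zero on some interval. If $f$ is also continuous and positive at zero, the variance in (6) is
$$\sigma_w^2=\frac{w_1^2E\varepsilon_1^2+2w_1w_2E|\varepsilon_1|+w_2^2}{\{w_1+2w_2f(0)\}^2}.$$
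With exponential tails and a balanced design, the strong oracle property holds for $s\log^2n\,\log(np)\le cn$.

### 4.2 Composite quantile regression with a Huber term

Let $\rho_1$ be Huber's loss. For $k\ge2$, let $\rho_k(t)=(|t-b_k|+|t+b_k|)/2$ with fixed $b_k\ge0$. For symmetric errors, $\rho_k$ is, up to an additive constant, the sum of the check losses at two complementary quantiles.

All the scores are bounded, so the errors need no moments. As $w_1\downarrow0$, $\sigma_w^2$ tends to the variance of weighted composite quantile regression. Our constants deteriorate in that limit.

### 4.3 The role of leverage

For a loss with a kink, the dependence on $h$ in Theorem 3.1 cannot be dropped. Let $\mathbf S^T\mathbf S=n\mathbf I$, and let the columns of $\mathbf S$ span the vectors supported on $\{1,\dots,s+1\}$ whose entries sum to zero. Let $\mathbf Q$ be a single column, equal to $\sqrt{n/(s+1)}$ on these coordinates and zero elsewhere. Then $\mathbf Q^T\mathbf S=0$.

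Use the loss of Section 4.1 with $w_2>0$, $d_{\mathcal M_*}=0$ and $d_{s+1}=1$. By strict convexity, the first $s+1$ oracle residuals all equal their mean $\bar\varepsilon$, which is almost surely non-zero. The score of the null column has modulus $\sqrt{n(s+1)}\,(w_2+w_1|\bar\varepsilon|)$. Hence $\hat\beta_w\ne\hat\beta^o$ almost surely whenever $\lambda\le w_2\sqrt{(s+1)/n}$. For least squares the same score is only $O_P(\sqrt n)$.

## 5 Discussion

On designs of small leverage, a locally quadratic component lets a non-smooth composite loss select variables at the least squares penalty level. Learning the weights adds only $K\log n$ to $\log p$.

We do not settle the case $w_1=0$, because the proof uses the quadratic component both for curvature and to extract Gaussian noise. For asymmetric errors, differencing preserves the order of the penalty level but changes the asymptotic variance. The constants have not been optimized, and we report no numerical study.

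## Appendix A: Regularity Conditions

There are positive constants $L,f_0,x_0$ and $\eta\le1/8$ such that $\mathcal I=[x_0-4\eta,x_0+4\eta]\subset(0,\infty)$ and the following hold.

**Condition 1.** Each $\rho_k$ is convex and even, and $\psi_k(x+1)-\psi_k(x)\le L$ for all $x$. On $\mathcal I$, each $\rho_k$ is a polynomial of degree at most two, and $\rho_1''\ge1/L$ there.

Outside $\pm\mathcal I$, the losses may have any number of kinks.

**Condition 2.** The errors have a symmetric density $f$ with $f\ge f_0$ on $\mathcal I$. Moreover, $f\bar\psi^2\le L$ everywhere and $E\bar\psi^2(\varepsilon_1)\le L$.

**Condition 3.** The matrix $\mathbf S$ has full column rank, and $\|X_j^*\|_2^2\le n$ for all $j$.

The last condition is used only in Theorem 3.3.

**Condition 4.** For some $\kappa_0>0$, every unit vector $u$ with $\|u\|_1\le6\sqrt s$ satisfies $n^{-1}\sum_i\min\{(X_i^Tu)^2,1\}\ge\kappa_0$.

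## Appendix B: Lemmas

We use the following published inequalities.

* **(F1)** Let $Z$ be a function of independent variables, and let $Z_i$ be any function of all of them except the $i$-th. Then $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$. Also, with $\phi(x)=e^x-x-1$,
$$uE(Ze^{uZ})-Ee^{uZ}\log Ee^{uZ}\le\sum_iE\big[e^{uZ}\phi\{-u(Z-Z_i)\}\big].$$
See Boucheron, Lugosi and Massart (2013, Theorems 3.1 and 6.6). That book also contains the standard Gaussian concentration, symmetrization, contraction and bounded difference inequalities used below.
* **(F2)** Let $\mathbf Z$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $h$, with $E\mathbf Z=\mu\mathbf I$. Then $P\{\lambda_{\min}(\mathbf Z)\le\mu/2\}$ and $P\{\lambda_{\max}(\mathbf Z)\ge2\mu\}$ are each at most $se^{-\mu/(8h)}$ (Tropp, 2012, Theorem 1.1).
* **(F3)** Let $\mathbf A_{il}$, $i,l\le N$, be symmetric $s\times s$ matrices with sum zero and norms at most $R$. Put $v=N^{-1}\|\sum_{i,l}\mathbf A_{il}^2\|$. For a uniform permutation $\nu$ and a universal $c>0$,
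$$P\Big\{\lambda_{\max}\Big(\sum_i\mathbf A_{i\nu(i)}\Big)\ge t\Big\}\le se^{-ct^2/(v+Rt)}$$
(Mackey et al., 2014, Corollary 10.3).

Let $\mathbf U=\mathbf S(\mathbf S^T\mathbf S)^{-1/2}$ have rows $U_i^T$, so that $\|U_i\|^2\le h$. On the support we use the coordinates $\theta=(\mathbf S^T\mathbf S)^{1/2}(\beta_1-\beta_1^*)$.

Replacing $M$ by $\max(M,C)$ changes only constants. We may thus assume that $\{\bar\psi\le M\}$ contains $\pm\mathcal I$ and has probability at least $1/2$. Fix $\sigma\in[M\sqrt h,1]$ and $\varrho\in(0,\eta/2]$, and put
$$\omega=M\sqrt h/\sigma,\qquad \pi=2\eta f_0,\qquad \mathcal I_0=\{x:\ ||x|-x_0|\le\eta\}.$$
Since $f$ integrates to one, $\pi\le1/8$.

**Lemma B.1.** *On an enlarged probability space there are a random set $T\subset\{1,\dots,n\}$ and variables $e_1,\dots,e_n,g_0,\dots,g_n$ with the following properties.*

*(i) The pairs $(1\{i\in T\},e_i)$ are i.i.d. with $P(i\in T)=\pi$. The $g_i$ are i.i.d. $N(0,1)$ and independent of these pairs.*

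*(ii) Given $i\in T$, $e_i$ is uniform on $\mathcal I_0$. Given $i\notin T$, it has a symmetric density $f_2\le4f1\{\bar\psi\le M\}$ that gives mass at least $\pi$ to $\mathcal I_0$. At distance more than $2\eta$ from $\pm x_0$, $f_2$ is proportional to $f1\{\bar\psi\le M\}$.*

*(iii) Except with probability at most $nP\{\bar\psi(\varepsilon_1)>M\}+2(n+1)e^{-\eta^2/(2\sigma^2)}+se^{-\pi/(8h)}$,*
$$\varepsilon_i=e_i+\sigma g_i1\{i\in T\}\ \text{ for all }i,\qquad \max_{i\ge0}\sigma|g_i|\le\eta,\qquad \sum_{i\in T}U_iU_i^T\succeq\frac\pi2\mathbf I. \tag{B.1}$$

**Proof of Lemma B.1.** Redraw each error having $\bar\psi>M$ from the conditional density $f_M$ given $\bar\psi\le M$.

Let $f_1$ be the density of $e+\sigma g'$, where $e$ is uniform on $\mathcal I_0$ and $g'$ is an independent standard normal variable conditioned on $\sigma|g'|\le\eta$. It is at most $1/(4\eta)$ and is supported within $2\eta$ of $\pm x_0$. Thus $\pi f_1\le f_0/2$, and $f_2=(f_M-\pi f_1)/(1-\pi)$ has the properties in (ii).

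Let $T$ consist of the draws from the first component of this mixture. Couple $g_i'$ to an unconditioned $g_i$ so that they agree when $\sigma|g_i|\le\eta$. A union bound and (F2) give (iii). ∎

**A surrogate problem.** For the rest of this appendix, fix $w\in\mathcal W$ and condition on a set $T$ satisfying the last inequality in (B.1). Write $\rho=\rho_w$ and $\psi=\psi_w$, and let $\kappa\in[c,C]$ be the value of $\rho''$ on $\mathcal I$.

Choose a smooth odd function $\chi$ with $0<\chi'\le1$, $|\chi|\le2\varrho$, and $\chi(z)=z$ for $|z|\le\varrho$. Define
$$r(e,z)=\psi\{e-\chi(z)\}+\kappa\chi(z),\qquad \ell(e,z)=\frac\kappa2z^2-\int_0^zr(e,x)\,dx .$$
The function $\ell(e,\cdot)$ is convex, since its derivative $\kappa\{z-\chi(z)\}-\psi\{e-\chi(z)\}$ is nondecreasing. The definitions also give:

* $\ell(e,z)=\rho(e-z)-\rho(e)$ for $|z|\le\varrho$;
* $r(e,z)=\psi(e)$ for all $z$ when $e\in\mathcal I_0$;
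* $|r(e,z)|\le C_0\bar\psi(e)$ for a constant $C_0$, and $\ell(-e,-z)=\ell(e,z)$.

Let $q$ be either $0$ or $\alpha X_j^*/\sqrt n$ for some $j\notin\mathcal M_*$. The constant $\alpha\in(0,1/2]$ is chosen in Lemma B.4, and no constant before that lemma depends on it. Put $v_i=(U_i^T,q_i)^T$ for $i\ge1$ and $v_0=(0^T,1)^T$. Then $\|v_i\|^2\le2h$ for $i\ge1$, and
$$\sum_{i=1}^nv_iv_i^T\preceq2\mathbf I,\qquad \sum_{i\in T\cup\{0\}}v_iv_i^T\succeq\frac\pi4\mathbf I. \tag{B.2}$$
The last bound follows from $(x+x')^2\ge x^2/2-x'^2$ and $\|q\|\le1/2$.

Writing $\vartheta=(\theta,\zeta)\in\mathbb R^{s+1}$, define
$$\vartheta(y)=\arg\min_\vartheta\Big\{\sum_{i=1}^n\ell(e_i,v_i^T\vartheta)+\frac{\zeta^2}2-y^T\vartheta\Big\},\qquad y_\tau=\tau v_0+\kappa\sigma\sum_{i\in T\cup\{0\}}g_iv_i. \tag{B.3}$$
The terms with $i\in T$ are quadratic. By (B.2), the objective is therefore $c$-strongly convex. Hence $y\mapsto\vartheta(y)$ is a $C$-Lipschitz monotone map, and $\|\vartheta(y)\|\le C(M\sqrt n+\|y\|)$.

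By symmetry, $\vartheta(y_{-\tau})$ has the law of $-\vartheta(y_\tau)$. In particular, $E\vartheta(y_0)=0$. We write $E_y$ for expectation over $y=y_\tau$ with $e$ held fixed.

To differentiate, we first convolve $\psi$ with a smooth even probability density supported in $[-\iota,\iota]$, where $\iota\le\varrho$. This preserves the listed properties, with $\rho$ smoothed accordingly, and no bound below depends on $\iota$. As $\iota\to0$, the objectives converge pointwise, because $\chi$ is strictly increasing and $\psi$ has countably many jumps. Their minimizers then converge by strong convexity, and the convergence holds in $L^2$ by domination.

For smooth $\psi$, put $z_i=v_i^T\vartheta(y)$, $r_i=r(e_i,z_i)$ and $\psi_i'=\psi'\{e_i-\chi(z_i)\}$. Implicit differentiation gives
$$\mathbf J:=\nabla_y\vartheta=\Big(\sum_{i=1}^nD_iv_iv_i^T+v_0v_0^T\Big)^{-1},\qquad D_i=\psi_i'\chi'(z_i)+\kappa\{1-\chi'(z_i)\}. \tag{B.4}$$

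Let $\Theta_i(y)$ be the minimizer in (B.3) when the $i$-th loss is replaced by $\kappa z^2/2$. It is $C$-Lipschitz and does not depend on $e_i$. Comparing stationarity equations shows that
$$\vartheta(y)=\Theta_i(y+r_iv_i). \tag{B.5}$$
For a unit vector $b\in\mathbb R^{s+1}$, define
$$G_i=b^T\mathbf Jv_i,\qquad W_i(y)=b^T\nabla\Theta_i(y)v_i,\qquad \Gamma_i^2=\min_{|r|\le C_0M}E_yW_i^2(y+rv_i).$$
We have $\sum_{i=1}^nG_i^2\le C$, and $|G_i|$, $|W_i|$ and $\Gamma_i$ are at most $C\sqrt h$. The variable $\Gamma_i$ does not depend on $e_i$.

**Lemma B.2.** *For smooth $\psi$ and any $\tau$, the following hold.*

*(i) $\sum_i\Gamma_i^21\{e_i\in\mathcal I_0\}\le C$ and $\sum_iE\Gamma_i^2\le C$.*

*(ii) $r_i$ is nondecreasing in $e_i$, and*
$$\partial(b^T\vartheta)/\partial e_i=\psi_i'G_i=W_i(y+r_iv_i)\,\partial r_i/\partial e_i .$$

*(iii) For each constant $r$ with $|r|\le C_0M$, $E_y|W_i(y+rv_i)|\le C\Gamma_i$. Both $E_yW_i(y+rv_i)$ and $E_yG_i$ lie within $C\omega\Gamma_i$ of $E_yW_i(y)$.*

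**Proof of Lemma B.2.** (i) If $e_i\in\mathcal I_0$, then $r_i=\psi(e_i)$ does not depend on $y$. By (B.5), $G_i=W_i(y+r_iv_i)$, so $\Gamma_i^2\le E_yG_i^2$. Summing gives the first claim. The second follows because $\Gamma_i$ is independent of $e_i$ and $P(e_i\in\mathcal I_0)\ge\pi$.

(ii) Put $\Lambda_i=1+(\kappa-D_i)v_i^T\mathbf Jv_i$. This is the ratio of the determinants of the positive definite matrices $\mathbf J^{-1}+(\kappa-D_i)v_iv_i^T$ and $\mathbf J^{-1}$, so $\Lambda_i>0$. Differentiation gives
$$\partial\vartheta/\partial e_i=\psi_i'\mathbf Jv_i,\qquad \partial r_i/\partial e_i=\psi_i'\Lambda_i,\qquad 1+v_i^T\nabla_yr_i=\Lambda_i .$$
Differentiating (B.5) in the direction $v_i$ gives $G_i=\Lambda_iW_i(y+r_iv_i)$. These identities prove (ii).

(iii) Let $\varphi$ be the density of $y_\tau$, and let $r_0$ attain the minimum defining $\Gamma_i$. By (B.2), the covariance matrix of $y_\tau$ is at least $c\sigma^2\mathbf I$. For $|r|\le C_0M$, it follows that
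$$\varphi(y-rv_i)/\varphi(y-r_0v_i)=\exp(uZ-u^2/2),\qquad |u|\le C\omega .$$
Here $Z$ does not depend on $r$ and is standard normal under $\varphi(\cdot-r_0v_i)$. The variable $\sup_{|u|\le C\omega}|e^{uZ-u^2/2}-1|$ has $L^2$ norm at most $C\omega$. By the Cauchy–Schwarz inequality, every measurable function $r(\cdot)$ bounded by $C_0M$ satisfies
$$\int|W_i(y)|\,\big|\varphi\{y-r(y)v_i\}-\varphi(y-r_0v_i)\big|\,dy\le C\omega\Gamma_i. \tag{B.6}$$
Taking $r(\cdot)$ constant proves the claims about $W_i$.

The map $y\mapsto y+r_i(y)v_i$ is strictly increasing along each line parallel to $v_i$ and has bounded displacement. It is therefore a diffeomorphism, and its Jacobian determinant is $\Lambda_i$. Since $G_i=\Lambda_iW_i(y+r_iv_i)$, a change of variables gives
$$E_yG_i=\int W_i(y)\,\varphi\{y-r(y)v_i\}\,dy$$
for some $r(\cdot)$ bounded by $C_0M$. Now apply (B.6). ∎

The next two lemmas hold for the original, possibly discontinuous, score as well as for its smoothed versions.

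**Lemma B.3.** *For every unit vector $b$, every $\tau$ and every $x>0$,*
$$P\big\{|b^T\vartheta(y_\tau)-Eb^T\vartheta(y_\tau)|\ge x\big\}\le2\exp\Big\{-c\min\Big(x^2,\frac{x}{M\sqrt h}\Big)\Big\}.$$

**Proof of Lemma B.3.** Take $\psi$ smooth, and put $F=E_yb^T\vartheta(y)$ and $F_i=E_yb^T\Theta_i(y)$. By (B.5),
$$F-F_i=E_y\int_0^{r_i}W_i(y+rv_i)\,dr. \tag{B.7}$$
The range of integration lies in $\{|r|\le C_0\bar\psi(e_i)\}$, which does not depend on $y$. Lemma B.2(iii) thus gives
$$|F-F_i|\le C\bar\psi(e_i)\Gamma_i\le CM\sqrt h. \tag{B.8}$$

Let $|u|\le1/(M\sqrt h)$, so that $|u(F-F_i)|\le C$. The right side of the entropy inequality in (F1) is at most
$$\begin{aligned}
Cu^2\sum_iE\{e^{uF_i}\Gamma_i^2\bar\psi^2(e_i)\}
&\le Cu^2\sum_iE\big[e^{uF_i}\Gamma_i^21\{e_i\in\mathcal I_0\}\big]\\
&\le Cu^2E\Big[e^{uF}\sum_i\Gamma_i^21\{e_i\in\mathcal I_0\}\Big]\le Cu^2Ee^{uF}.
\end{aligned}$$
The first inequality uses the independence of $(F_i,\Gamma_i)$ and $e_i$, together with $E\bar\psi^2(e_i)\le C$ and $P(e_i\in\mathcal I_0)\ge\pi$.

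Consequently the derivative of $u^{-1}\log Ee^{uF}$ is at most $C$, and integration gives $Ee^{u(F-EF)}\le e^{Cu^2}$. Given $e$, the variable $b^T\vartheta$ is a $C\sigma$-Lipschitz function of $g$. Gaussian concentration then yields
$$E\exp\{u(b^T\vartheta-Eb^T\vartheta)\}\le e^{Cu^2},\qquad |u|\le1/(M\sqrt h).$$
By Fatou's lemma, this persists as $\iota\to0$. Markov's inequality finishes the proof. ∎

**Lemma B.4.** *If $\alpha$ is a sufficiently small constant, then $E\zeta(y_\tau)\ge\tau/2$ for all $\tau\ge0$.*

**Proof of Lemma B.4.** Take $\psi$ smooth and $b=v_0$. The last coordinate of the identity $\mathbf J^{-1}\mathbf Jv_0=v_0$ gives
$$\frac{d}{d\tau}E\zeta(y_\tau)=E(v_0^T\mathbf Jv_0)=1-\sum_{i=1}^nq_iE(D_iG_i).$$
For $i\in T$, $D_i=\kappa$. For $i\notin T$, $0\le D_i\le\kappa+\psi_i'$, and Condition 2 gives
$$f_2(e_i)\le C/\bar\psi^2(e_i)\le C/(1+r_i^2).$$
In the latter case, use Lemma B.2(ii) to substitute $r=r_i$ in the integral over $e_i$. With Lemma B.2(iii), this gives
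$$E(\psi_i'|G_i|)\le CE\int_{|r|\le C_0M}\frac{|W_i(y+rv_i)|}{1+r^2}\,dr\le CE\Gamma_i .$$
Therefore $\sum_i\{E(D_iG_i)\}^2\le C\sum_i(EG_i^2+E\Gamma_i^2)\le C$. The derivative is at least $1-C\alpha$, which is at least $1/2$ for small $\alpha$. Integrate from $E\zeta(y_0)=0$ and let $\iota\to0$. ∎

## Appendix C: Proofs of Theorems

**Proof of Theorem 3.1.** Put $t_n=\min\{n\lambda^2,1/(M^2h)\}$. We may assume that $t_n$ exceeds a large constant, since otherwise $P_n\ge1$ for a suitable $C$. As $h\ge1/n$, we then have $n\ge t_n$ and $M\le\sqrt n$. Take
$$\sigma=M\sqrt h,\qquad \varrho=\eta/2,\qquad \tau_0=\alpha\min(\sqrt n\lambda,h^{-1/2}),$$
so that $\alpha\sqrt{t_n}\le\tau_0\le\sqrt n$. Let $\theta_w$ be the first $s$ coordinates of $\vartheta(y_0)$ when $q=0$. Let $\zeta_{w,j}(\tau)$ be the last coordinate of $\vartheta(y_\tau)$ when $q=\alpha X_j^*/\sqrt n$. It is nondecreasing in $\tau$.

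*An event that serves all weights.* For fixed $w$, Lemmas B.3 and B.4 and symmetry show that, except with probability $C(n+p)e^{-ct_n}$,
$$\|\mathbf U\theta_w\|_\infty\le\varrho/4,\qquad \pm\zeta_{w,j}(\pm\tau_0)\ge\tau_0/4\quad\text{for all }j\notin\mathcal M_* .$$
Impose this on an $n^{-2}$-net of $\mathcal W$ in the $\ell_1$ norm, of size at most $n^{3K}$. Also impose (B.1). The total failure probability is at most $P_n$.

The objective in (B.3) at $y=y_\tau$ has the form $\sum_kw_k\mathcal L_k(\vartheta)+\zeta^2/2-\tau\zeta$, with convex $\mathcal L_k$ that do not depend on $w$. On (B.1), subgradients of $\mathcal L_k$ have norm at most $C(M\sqrt n+\|\vartheta\|)$. For $|\tau|\le\tau_0$, the minimizers have norm at most $Cn$. By strong convexity, changing $w$ to $w'$ moves the minimizer by at most $Cn\|w-w'\|_1$. Hence, for all $w\in\mathcal W$ and $j\notin\mathcal M_*$,
$$\|\mathbf U\theta_w\|_\infty\le\varrho/2,\qquad \pm\zeta_{w,j}(\pm\tau_0)\ge\tau_0/8. \tag{C.1}$$
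The rest of the proof is deterministic. Fix $w\in\mathcal W$ and $d$ satisfying (5).

*The oracle.* On (B.1), for $|z|\le\varrho$,
$$\rho(\varepsilon_i-z)-\rho(\varepsilon_i)=\ell(e_i,z)-\kappa\sigma g_i1\{i\in T\}z. \tag{C.2}$$
The penalty on $\mathcal M_*$ is a convex $\Delta$-Lipschitz function of $\theta$. Add it to the surrogate objective with $q=0$ and $y=y_0$, and let $\theta^o$ be the first $s$ coordinates of the minimizer. Strong convexity and (5) give
$$\|\theta^o-\theta_w\|\le C\Delta,\qquad \|\mathbf U\theta^o\|_\infty\le\varrho/2+C\Delta\sqrt h<\varrho. \tag{C.3}$$
By (C.2), $\theta^o$ is a strict local minimizer of the convex oracle objective. It is therefore the unique global minimizer, and it corresponds to $\hat\beta^o$.

Choose $\hat\psi_i\in\partial\rho(\varepsilon_i-U_i^T\theta^o)$ such that $\mathbf U^T\hat\psi$ is a subgradient of the penalty at $\theta^o$. In particular, $\|\mathbf U^T\hat\psi\|\le\Delta$.

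*The null scores.* Fix $j\notin\mathcal M_*$, and let $q=\alpha X_j^*/\sqrt n$ and $\tau=-q^T\hat\psi$. By (C.2) and (C.3), the point $(\theta^o,0)$ satisfies the optimality condition of (B.3) at
$$y=-\sum_{i=1}^n\hat\psi_iv_i+\kappa\sigma\sum_{i\in T}g_iv_i=y_\tau-(\mathbf U^T\hat\psi,\ \kappa\sigma g_0).$$
Since $\vartheta(\cdot)$ is Lipschitz, $|\zeta_{w,j}(\tau)|\le C(\Delta+1)$. This is less than $\tau_0/8$, by (5) and because $t_n$ is large. Monotonicity and (C.1) force $|\tau|<\tau_0$. Consequently
$$|X_j^{*T}\hat\psi|<n\lambda\qquad\text{for all }j\notin\mathcal M_*. \tag{C.4}$$

For any $\beta\in\mathbb R^p$, convexity now gives
$$L_n(\beta)-L_n(\hat\beta^o)\ge\sum_{j\notin\mathcal M_*}\big(n\lambda d_j-|X_j^{*T}\hat\psi|\big)|\beta_j| .$$
All the coefficients on the right are positive. Thus $\hat\beta^o$ is a global minimizer, and every global minimizer is supported on $\mathcal M_*$ and so equals $\hat\beta^o$. ∎

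**Proof of Theorem 3.2.** Here constants may also depend on the fixed loss and density. Take
$$\omega=\varrho=(M^2h\log n)^{1/4},\qquad \sigma=M\sqrt h/\omega .$$
Then $\omega\to0$ and $\sigma^2\log n\to0$, so (B.1) has probability tending to one. Expectations involving the surrogate are restricted to sets $T$ that satisfy the last inequality in (B.1).

Use $q=0$ and $\tau=0$, and drop the last coordinate, which decouples. Lemma B.3 gives
$$\max_iP(|U_i^T\theta_w|>\varrho/2)=o(n^{-2}). \tag{C.5}$$
As in (C.3), with probability tending to one the oracle is unique and lies within $C\Delta$ of $\theta_w$. For each $n$, we choose $\iota$ so small that smoothing changes $\theta_w$ by $o_P(1)$, and work with the smoothed surrogate. It also satisfies (C.5). Below, $\psi(e_i)$ refers to the original score.

Write $a=a_w$, $c_i=U_i^Tb$, and
$$R=F-a^{-1}\sum_ic_i\psi(e_i),$$
with $F$ as in Lemma B.3. Gaussian concentration gives $b^T\theta_w-F=O_P(\sigma)$. On (B.1),
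$$\sum_ic_i\{\psi(\varepsilon_i)-\psi(e_i)\}=\kappa\sigma\sum_{i\in T}c_ig_i=O_P(\sigma).$$
It therefore suffices to prove $ER^2\to0$. The normal limit then follows from Lindeberg's theorem, since $\sum_ic_i^2=1$ and $\max_ic_i^2\le h$.

*Averaging near the knots.* Fix a small $\delta<\eta$, and surround each knot $\xi$ by the bin $(\xi-\delta,\xi+\delta)$. The bins are disjoint. After enlarging $M$ to a constant if necessary, their closures lie in $\{\bar\psi\le M\}$. We write $o_\delta$ for numbers, independent of $n$, that tend to zero with $\delta$. The constants $C$ do not depend on $\delta$.

Let $\mathcal N$ be the set of $i$ for which $e_i$ lies in a bin. Put $\bar e_i=\xi$ if $e_i$ lies in the bin at $\xi$, and $\bar e_i=e_i$ otherwise. Let $\mathcal G$ be the $\sigma$-field generated by $T$ and $\bar e_1,\dots,\bar e_n$. Given $\mathcal G$, the $e_i$ with $i\in\mathcal N$ are independent, with densities $\{1+O(o_\delta)\}/(2\delta)$ on their bins. Also $P(i\in\mathcal N\mid T)\le C\delta$.

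Define
$$x=E(\mathbf Jb\mid\mathcal G),\qquad m_i=E\{W_i(y)\mid\mathcal G\},\qquad \bar\Gamma_i=E(\Gamma_i\mid\mathcal G).$$
Neither $m_i$ nor $\bar\Gamma_i$ depends on $\bar e_i$. Lemma B.2 gives
$$m_i=U_i^Tx+O(\omega\bar\Gamma_i),\qquad E\sum_{i\in\mathcal N}\bar\Gamma_i^2\le E\sum_{i\in\mathcal N}\Gamma_i^2\le C\delta. \tag{C.6}$$

Take $n$ so large that $3\varrho<\delta$. If $e_i$ is outside the bins, including at an endpoint, then $|r_i-\psi(e_i)|\le C\omega$ and $\psi_i'=\psi'(e_i)$. For such $e_i$, (B.7) and Lemma B.2(iii) give
$$F-F_i=\psi(e_i)E_yW_i(y)+O\{\omega\bar\psi(e_i)\Gamma_i\}. \tag{C.7}$$

*The vector $x$ is close to $b/a$.* Put $a_i=\psi'(e_i)$ for $i\notin\mathcal N$, and $a_i=\{\psi(\xi+\delta)-\psi(\xi-\delta)\}/(2\delta)$ when $\bar e_i=\xi$. For $i\notin\mathcal N$, we have exactly $E(\psi_i'G_i\mid\mathcal G)=a_iU_i^Tx$.

For $i\in\mathcal N$, Lemma B.2(ii) gives $E_y(\psi_i'G_i)=\partial F/\partial e_i$. Substituting $r=r_i$ and using Lemma B.2(iii) shows that the integral of $|\partial F/\partial e_i|$ over the bin is at most $C\Gamma_i$. We may thus replace the conditional density by $1/(2\delta)$ at a cost $O(o_\delta\bar\Gamma_i/\delta)$. Integrate over the bin, apply (C.7) at the two endpoints, and use (C.6). The result is
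$$E(\psi_i'G_i\mid\mathcal G)=a_iU_i^Tx+1\{i\in\mathcal N\}\,O\{(o_\delta+\omega)\bar\Gamma_i/\delta\}. \tag{C.8}$$

By (B.4), $b=\sum_iU_iD_iG_i$. We next replace $D_i$ by $\psi_i'$. They agree unless $i\notin T$ and $|z_i|>\varrho$. By (B.5), $|z_i-U_i^T\Theta_i(y)|\le CMh=o(\varrho)$, so
$$\{|z_i|>\varrho\}\subset\mathcal B_i:=\{|U_i^T\Theta_i(y)|>3\varrho/4\}\subset\{|z_i|>\varrho/2\}.$$
The event $\mathcal B_i$ does not involve $e_i$. By Lemma B.2(ii),
$$|(D_i-\psi_i')G_i|\le C(1+\partial r_i/\partial e_i)1_{\mathcal B_i}.$$
The substitution in Lemma B.4 shows that $\int(\partial r_i/\partial e_i)f_2(e_i)\,de_i\le C$. Hence (C.5) implies $\sum_iE|(D_i-\psi_i')G_i|\to0$.

Put $\mathbf B=\sum_ia_iU_iU_i^T$. By (F2), $\sum_{i\in\mathcal N}U_iU_i^T\preceq C\delta\mathbf I$ with probability tending to one. Taking conditional expectations in $b=\sum_iU_iD_iG_i$ and using (C.8), we obtain
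$$\|b-\mathbf Bx\|\le C(o_\delta+\omega)\Big(\delta^{-1}\sum_{i\in\mathcal N}\bar\Gamma_i^2\Big)^{1/2}+o_P(1).$$

Unconditionally, the $a_i$ are i.i.d. and lie in $[0,C/\delta]$. By (B.1) and continuity of $f$ at the knots, their mean is within $o_\delta+o(1)$ of $\int f\,d\psi=a$. Since $E\|\mathbf Bb-(Ea_1)b\|^2\le Ch/\delta^2$, we get $\|\mathbf Bb-ab\|\le o_\delta+o_P(1)$.

Finally, $\mathbf B\succeq c\mathbf I$ because $a_i=\kappa$ on $T$, and $\|x\|\le C$. Together with (C.6), these facts give
$$\limsup_nE\|x-b/a\|^2\le o_\delta. \tag{C.9}$$

*The variance of $R$.* Put $V_i=F-F_i-c_i\psi(e_i)/a$, so that $R-V_i$ does not depend on $e_i$. By symmetry, $E(R\mid T)=0$. Apply the variance inequality in (F1) to $R$ given $\mathcal G$, and then to $E(R\mid\mathcal G)$ given $T$. This yields
$$ER^2\le2E\sum_{i\in\mathcal N}V_i^2+E\sum_{i\notin\mathcal N}\{E(V_i\mid\mathcal G)\}^2 .$$
The first term is at most $C\delta$, by (B.8) and (C.6).

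For $i\notin\mathcal N$, (C.7) gives
$$E(V_i\mid\mathcal G)=\psi(e_i)(m_i-c_i/a)+O\{\omega\bar\psi(e_i)\bar\Gamma_i\}.$$
Given $T$, the pair $(m_i,\bar\Gamma_i)$ is independent of $e_i$. By (C.6) and Lemma B.2(i), the second term is therefore at most
$$C\sum_iE(m_i-c_i/a)^2+C\omega^2\le CE\|x-b/a\|^2+C\omega^2 .$$
Let $n\to\infty$ and then $\delta\to0$, using (C.9). ∎

**Proof of Theorem 3.3.** We use a counting argument of the kind developed by Zhang (2013) and Fan et al. (2018).

Apply the proof of Theorem 3.1 with $\lambda/4$ in place of $\lambda$ and with $\Delta=0$. For every $w\in\mathcal W$, it provides a subgradient vector $\hat\psi$ at the residuals of $\tilde\beta_w$ such that
$$\mathbf S^T\hat\psi=0,\qquad \|\mathbf Q^T\hat\psi\|_\infty\le n\lambda/4,\qquad \|\mathbf X(\tilde\beta_w-\beta^*)\|_\infty\le\eta/2 .$$
Condition 4 implies $\lambda_{\min}(\mathbf S^T\mathbf S)\ge\kappa_0n$. Apply Lemma B.3 to the $s$ coordinates of $(\mathbf S^T\mathbf S)^{-1/2}\theta_w$ and use the same net. This gives $\sup_w\|\tilde\beta_w-\beta^*\|_\infty\le\lambda$, with failure probability of the form (4).

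*Curvature.* The indicators $I_i=1\{\varepsilon_i\in\mathcal I_0\}$ are i.i.d. with mean at least $\pi$. Let $u$ range over the vectors in Condition 4. Symmetrization, contraction and Condition 3 give
$$E\sup_u\Big|\frac1n\sum_i(I_i-EI_i)\min\{(X_i^Tu)^2,1\}\Big|\le C\sqrt{\frac{s\log(2p)}n}.$$
The assumptions on $\lambda$ make this at most $\pi\kappa_0/4$. By the bounded difference inequality, except with probability $e^{-cn}\le e^{-ct_n}$,
$$\frac1n\sum_iI_i\min\{(X_i^Tu)^2,1\}\ge\pi\kappa_0/2\qquad\text{for all such }u .$$

Let $\tilde\varepsilon_i$ be the oracle residuals, and define
$$\mathcal R(u)=\frac1n\sum_i\{\rho_w(\tilde\varepsilon_i-X_i^Tu)-\rho_w(\tilde\varepsilon_i)+\hat\psi_iX_i^Tu\}.$$
Each summand is nonnegative, and it is at least $(\kappa/2)\min\{(X_i^Tu)^2,\eta^2\}$ when $I_i=1$. Using convexity along rays when $\|u\|>\eta$, we obtain
$$\mathcal R(u)\ge c\|u\|\min(\|u\|,\eta)\qquad\text{whenever }\|u\|_1\le6\sqrt s\|u\|. \tag{C.10}$$

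*Iteration.* Let $\mathcal E_m=\{j:|\hat\beta_j^{(m)}-\beta_j^*|>A\lambda/2\}$, so that $\mathcal E_0=\mathcal M_*$. Suppose that $\mathcal E=\mathcal E_{m-1}$ has at most $s$ elements. At step $m$, the penalty weights lie in $[0,\lambda]$. They vanish on $\mathcal M_*\setminus\mathcal E$ and are at least $\lambda/2$ outside $\mathcal M_*\cup\mathcal E$.

Put $w=w^{(m)}$. If the objective (3) is no larger at $\tilde\beta_w+u$ than at $\tilde\beta_w$, then
$$0\le\mathcal R(u)\le\lambda\|u_{\mathcal E}\|_1-\frac\lambda4\|u_{(\mathcal M_*\cup\mathcal E)^c}\|_1 .$$
It follows that $\|u\|_1\le(\sqrt2+4)\sqrt s\|u\|$. Since $\lambda\sqrt s$ is small, (C.10) gives $\|u\|\le C\lambda|\mathcal E|^{1/2}$. Thus minimizers of (3) exist, and all of them obey this bound.

For $A\ge4$, each $j\in\mathcal E_m$ has $|u_j|>A\lambda/4$. Hence $|\mathcal E_m|\le C|\mathcal E_{m-1}|/A^2\le|\mathcal E_{m-1}|/2$ for large $A$. Once $m\ge\log_2s+2$, the set $\mathcal E_{m-1}$ is empty and $u=0$. The signs are correct because $\|\tilde\beta_w-\beta^*\|_\infty\le\lambda$. ∎

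**Proof of Theorem 3.4.** Given $\nu$, the errors in (7) are i.i.d. with density $x\mapsto2\int f(u+2x)f(u)\,du$. This density is symmetric, bounded, continuous and positive at zero. The losses of Section 4.2 have bounded scores and are polynomials of degree at most two on some interval $(0,x_1)$. Conditions 1 and 2 therefore hold with $\mathcal I$ close to zero, and $M$ can be taken constant.

Each differenced column has squared norm at most $n/2$, and its largest absolute entry does not increase. It remains to bound the leverages.

Let $\bar U$ be the mean of $U_1,\dots,U_{n/2}$. The other half has mean $-\bar U$. Put
$$x_i=U_i-\bar U,\qquad x_l'=U_{n/2+l}+\bar U,\qquad \mathbf A_{il}=x_ix_l'^T+x_l'x_i^T .$$
Expanding the squares gives
$$\sum_{i\le n/2}(U_i-U_{n/2+\nu(i)})(U_i-U_{n/2+\nu(i)})^T=\mathbf I+n\bar U\bar U^T-\sum_i\mathbf A_{i\nu(i)} .$$
The vectors $x_i$ and $x_l'$ have norm at most $2\sqrt h$, and both $\sum_ix_ix_i^T$ and $\sum_lx_l'x_l'^T$ are at most $\mathbf I$. The matrices $\mathbf A_{il}$ sum to zero, so (F3) applies with $R=8h$ and $v\le16h$.

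Except with probability $se^{-c/h}$, the displayed Gram matrix is at least $\mathbf I/2$. The differenced design then has full rank on $\mathcal M_*$, and its parameter $h$ is at most eight times the original one. Apply Theorem 3.1 conditionally on $\nu$. ∎

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. R. Statist. Soc. B* **73**, 325–349.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.* **12**, 1069–1109.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* **110**, 14557–14562.

Fan, J., Fan, Y. and Barut, E. (2014). Adaptive robust variable selection. *Ann. Statist.* **42**, 324–351.

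Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**, 814–841.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819–849.

Gu, Y. and Zou, H. (2020). Sparse composite quantile regression in ultrahigh dimensions with tuning parameter calibration. *IEEE Trans. Inform. Theory* **66**, 7132–7154.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73**, 120–135.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1**, 799–821.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

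Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* **172**, 983–1079.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45**, 866–896.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* **42**, 906–945.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17**, 382–400.

Moon, H. and Zhou, W.-X. (2022). High-dimensional composite quantile regression: optimal statistical guarantees and fast algorithms. arXiv:2208.09817.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

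Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. *Electron. J. Statist.* **15**, 3287–3348.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.* **13**, 1403–1417.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Statist. Soc. B* **84**, 205–233.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–2293.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509–1533.
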